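\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathrsfs}
\usepackage{framed}
\usepackage{fullpage}
\usepackage{lmodern}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\Ninf}{\mathcal{N}_\infty}
\DeclareMathOperator{\tors}{tors}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\jac}{jac}

\begin{document}

\title{Integral Homology of Smooth Varieties:\\
Torsion and Complexity Bounds from Polar Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
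Let $V\subset\C^n$ be a smooth equidimensional algebraic set and let
$\Delta$ be the sum of the degrees of $V$ and of its generic polar
varieties. It is classical that $\Delta$ bounds the Betti numbers of $V$. We
prove that it also controls the integral homology: the torsion subgroup of
$H_*(V,\Z)$ has order at most $2^{\Delta^c}$, where $c$ is an absolute
constant. The bound involves neither $n$, nor the dimension of $V$, nor its
equations, and nothing is assumed at infinity. When $V$ is defined over $\Q$
and given by a lifting fiber, a probabilistic algorithm computes
$H_*(V,\Z)$ with a number of arithmetic operations and sign tests which is
polynomial in $\Delta$, in $n$ and in the cost of evaluating the lifting
system. For an arbitrary algebraic subset of $\P^n(\C)$ defined in degree at
most $D$, with $D\geq2$, we deduce that the logarithm of the torsion is
$D^{O(n)}$. For integer coefficients, the homology of such a set is computed
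in probabilistic time polynomial in $D^n$ and in the size of the input.
\end{abstract}

\section{Introduction}

\textbf{Problem statement.} Let $V\subset\C^n$ be a smooth equidimensional
algebraic set of dimension $d$. For $1\leq i\leq d$, let $\delta_i(V)$ be
the degree of the critical locus of a generic linear projection $V\to\C^i$.
Set $\delta_{d+1}(V)=\deg(V)$ and
\[
\Delta(V)=\delta_1(V)+\cdots+\delta_{d+1}(V).
\]
Safey El Din and Spaenlehauer \cite{SS16} showed that, when the projective
closure of $V$ is smooth, these \emph{polar degrees} govern the number of
critical points of a polynomial on $V$ and the cost of computing them. For a
quadratic polynomial, their bound is $\Delta(V)$.

One of the main reasons for computing critical points is that they carry
topological information. By Lefschetz theory, $V$ has the homotopy type of a
complex with $\Delta(V)$ cells (see \emph{e.g.} \cite{Tibar}), so
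$\Delta(V)$ bounds the sum of its Betti numbers. However, counting the cells
says nothing about the way they are attached. A complex with three cells can
have arbitrarily large torsion. This raises two questions.
\begin{itemize}
\item Is the size of the integral homology of $V$, torsion included,
polynomially bounded by the polar degrees alone?
\item Can this homology be computed in time polynomial in the polar degrees,
as critical points can?
\end{itemize}

\textbf{Motivations and prior works.} Algorithms whose cost depends on the
degrees of polar varieties, rather than on B\'ezout bounds, have been
designed for real root finding and for critical loci
\cite{BGHM,SaSc03,BGHLMS,SS16}. The complexity bounds for homology that we
know of are of a different kind. Triangulation algorithms are doubly
exponential in $n$ \cite{BPR}. Any fixed number of the first Betti numbers
of a semi-algebraic set can be computed in singly exponential time
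\cite{Basu}, and there are numerical algorithms whose cost depends on a
condition number \cite{BCL}. For a smooth projective variety defined in
degree $D$, Scheiblechner \cite{Sch} computes the Betti numbers in time
$D^{O(n^4)}$. He uses de Rham cohomology, which does not detect torsion.
Lairez, Pichon-Pharabod and Vanhove \cite{LPV} obtain explicit homology
bases of smooth hypersurfaces from Lefschetz pencils and numerical periods.

For a projective variety $Z\subset\P^n$ defined in degree $D$, Kweon and
Venkatesh \cite[Cor.~7]{KV} bound the order of the torsion of $H^i(Z,\Z)$ by
$2^{D^{2^{3n^2}}}$. They expect one exponential less, and they point to the
boundary maps of the Morse complex as the obstacle.

We build on two earlier ideas. The first is that a variety can be rebuilt,
one dimension at a time, from the braid monodromies of plane curves. It
appears in symplectic topology in the work of Auroux \cite{Auroux} and
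Seidel \cite{Seidel}. The second is Deligne's use of the Schwarz lemma to
bound the monodromy of a variation of Hodge structure \cite{Deligne}.
Deligne's bound depends on the base curve, and it deteriorates when
punctures approach each other. Uniformity is a known difficulty. Engel and
Tayou \cite{ET} obtain it for $\Q$-anisotropic monodromy, a hypothesis which
excludes Picard--Lefschetz transvections.

\textbf{Main results.} We answer both questions positively. For a finitely
generated abelian group $A$, we write $\tors(A)$ for the order of its
torsion subgroup.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. Let
$V\subset\C^n$ be a smooth $d$-equidimensional algebraic set, with polar
degrees $\delta_1,\ldots,\delta_{d+1}$ of sum $\Delta$. Then $H_*(V,\Z)$ is
the homology of a complex
\[
0\to\Z^{\delta_1}\to\Z^{\delta_2}\to\cdots\to\Z^{\delta_{d+1}}\to0
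\]
whose matrices have entries of absolute value at most $2^{\Delta^c}$, and
\[
\log_2\tors\big(H_*(V,\Z)\big)\leq\Delta^c.
\]
\end{theorem}

The input of our algorithm is a lifting fiber, as in \cite{SS16}. This data
structure and the computational model are recalled in
Section~\ref{sec:algo}.

\begin{theorem}\label{thm:algo}
Let $V\subset\C^n$ be a smooth equidimensional algebraic set defined over
$\Q$. Assume that it is given by a lifting fiber whose lifting system is
evaluated by a division-free straight-line program of size $L$. A
probabilistic algorithm computes a complex as in Theorem~\ref{thm:main}, and
the groups $H_k(V,\Z)$, with $(L\,n\,\Delta(V))^{O(1)}$ arithmetic
operations and sign tests in $\Q$.
\end{theorem}

Since $V$ may behave arbitrarily at infinity, these results also reach
singular varieties.

\begin{theorem}\label{thm:proj}
Let $Z\subset\P^n(\C)$ be an algebraic set.
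\begin{enumerate}
\item If $Z$ is smooth and $d$-equidimensional, and $V\subset Z$ is the
complement of a generic hyperplane, then
$\log_2\tors(H_*(Z,\Z))\leq2d\,\Delta(V)^c$.
\item If $Z$ is defined by polynomials of degree at most $D$, with $D\geq2$,
then $\log_2\tors(H_*(Z,\Z))\leq D^{O(n)}$.
\item If moreover there are $p$ such polynomials, with integer coefficients
of bit size at most $h$, then a probabilistic algorithm computes
$H_*(Z,\Z)$ with $(p\,h\,D^n)^{O(1)}$ bit operations.
\end{enumerate}
\end{theorem}

\begin{example}
The symmetric $3\times3$ matrices of rank $1$ and trace $1$ form a surface
with $(\delta_1,\delta_2,\delta_3)=(3,6,4)$, which retracts onto
$\P^2(\R)$. Its product with $m$ points has $\Delta=13m$ and torsion of
order $2^m$. Hence Theorem~\ref{thm:main} is optimal up to the value of $c$.
Similarly, the product of an Enriques surface with a grid of $D^m$ points in
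$\P^m$ shows that the exponent in Theorem~\ref{thm:proj}(2) has to grow
linearly with $n$.

For a smooth complete intersection of $q$ quadrics in $\C^n$, the bounds of
\cite{NR} give $\Delta\leq2^q\binom nq$. The logarithm of the torsion and
the arithmetic cost of computing the homology are then $n^{O(q)}$, whatever
the singularities at infinity.
\end{example}

We have not tried to optimize $c$, and we do not know whether the logarithm
of the torsion is $O(\Delta)$. All statements concern complex points.

The proofs rest on the polar curves through which the algorithms of
\cite{BGHLMS,SS16} pass. Their plane projections form a tower of $d$ curves,
and this tower determines the boundary maps by an explicit recursion. The
recursion is nonlinear, so the difficulty is to bound the integers it
produces. To this end we forget $V$ and deform the tower, which depends on
only $O(\Delta^2)$ parameters, until its special points are not too close to
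each other. We do not need the deformed tower to come from a variety. An
argument of Simpson \cite{Simpson92} shows that it still carries variations
of Hodge structure, and Deligne's method then applies.

\textbf{Organization of the paper.} Section~\ref{sec:prelim} introduces
generic flags, polar curves and thimbles. Section~\ref{sec:main} proves
Theorem~\ref{thm:main}, using a bound on intersection numbers which is
established in Section~\ref{sec:hodge}. Projective varieties are treated in
Section~\ref{sec:proj}, and the algorithms in Section~\ref{sec:algo}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and basic definitions}

Homology has integer coefficients unless stated otherwise, and all implied
constants are absolute. We fix a non-empty smooth $d$-equidimensional set
$V\subset\C^n$ and write $\Delta=\Delta(V)$. We assume $d\geq1$ and
$\Delta\geq2$, the other cases being trivial.

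{\bf Polar varieties.} For $a=(a_1,\ldots,a_i)\in\C^{i\times n}$, let
$W(a,V)$ be the critical locus of $x\mapsto(a_1\cdot x,\ldots,a_i\cdot x)$
on $V$. For generic $a$ it is empty or $(i-1)$-equidimensional, and its
degree is $\delta_i(V)$ \cite{BGHLMS,SS16}. It is convenient to reverse the
numbering and to set $N_k=\delta_{d+1-k}(V)$ for $0\leq k\leq d$. Polar
varieties are nested, so $N_k=0$ implies $N_{k+1}=0$.

{\bf Semi-algebraic sets.} We use three results on formulas involving $p$
real polynomials in $v$ variables, of degree at most $e$, with $e\geq2$.
When the coefficients are integers, $h$ bounds their bit size.
\begin{itemize}
\item[${\sf R}_1$] A formula with $O(1)$ blocks of quantifiers is equivalent
to a quantifier-free formula whose number of polynomials and degrees are
$(pe)^{v^{O(1)}}$. With one block and $O(1)$ free variables, such a formula
is computed with $h^{O(1)}(pe)^{O(v)}$ bit operations \cite[Chap.~14]{BPR}.
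\item[${\sf R}_2$] If $v=O(1)$, the set defined by a formula has
$(pe)^{O(1)}$ connected components. Quantifier-free descriptions of them are
computed with $(pe)^{O(1)}$ arithmetic operations and sign tests, or with
$(peh)^{O(1)}$ bit operations \cite[Chap.~11 and 16]{BPR}.
\item[${\sf R}_3$] Every connected component of a set defined by a
quantifier-free formula with integer coefficients meets the ball of radius
$2^{(h+\log p)e^{O(v)}}$ centered at the origin \cite{BR}.
\end{itemize}

A finite family of complex numbers is \emph{in star position} if its members
are non-zero and have pairwise distinct arguments.

\subsection{Generic flags and polar curves}

A \emph{flag} is a sequence of affine forms $\ell_k=a_k\cdot x-b_k$,
$0\leq k\leq d$, with $a_1,\ldots,a_d$ linearly independent. We set
\[
\Lambda_k={\rm Span}(a_k,\ldots,a_d),\qquad
V_k=V\cap\{\ell_{k+1}=\cdots=\ell_d=0\},
\]
with $\Lambda_{d+1}=0$ and $V_{-1}=\emptyset$. When a level $k<d$ is fixed,
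we write
\[
X=V_{k+1},\qquad s=\ell_k,\qquad t=\ell_{k+1}.
\]
We denote by $X_t$ the fibers of $t:X\to\C$, so that $X_0=V_k$. Every point
of a finite set counts as a nondegenerate critical point of any function on
it.

Consider the closure in $\P^n\times\P^{n-1}$ of the set of pairs $(x,\xi)$
such that $x\in V$ and the linear form $\xi$ vanishes on $T_xV$. It has
dimension $n-1$, so its part $\Ninf$ over the hyperplane at infinity has
dimension at most $n-2$. Every $(x,\xi)\in\Ninf$ satisfies $\xi\cdot x=0$.
Indeed, it is the limit of a meromorphic arc $(x(z),\xi(z))$ of such pairs,
and we take the leading term in $\xi(z)\cdot x'(z)=0$.

A flag is \emph{good} if the following properties hold.
\begin{itemize}
\item[${\sf G}_1$] No $(x,\xi)\in\Ninf$ satisfies
$\xi\in\Lambda_k\subset x^\perp$ for some $k\geq1$, and no point at infinity
$x$ of $V$ satisfies $\Lambda_1\subset x^\perp$.
\item[${\sf G}_2$] For $0\leq k\leq d$, the critical points of $\ell_k$ on
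$V_k$ are nondegenerate, and their values are in star position. We denote by
$\Sigma_k$ the set of these values.
\item[${\sf G}_3$] For $k<d$, let $p$ be a critical point of $t$ on $X$ and
let $u'=t(p)$. Then $ds\neq0$ on $T_pX$, and the Hessian of $t$ is
nondegenerate on its kernel. The critical points of $s$ on
$X_{u'}\setminus\{p\}$ are nondegenerate, and their values together with
$s(p)$ are in star position.
\item[${\sf G}_4$] For $k<d$, $u'\in\Sigma_{k+1}$ and $t$ in the segment
$[0,u')$, the critical points of $s$ on $X_t$ are nondegenerate, and their
values are distinct and non-zero.
\end{itemize}
By ${\sf G}_2$, each $V_k$ is a transverse section of $V$, and the fibers in
${\sf G}_4$ are smooth. Property ${\sf G}_1$ is a form of the properness of
polar varieties used in \cite{SaSc03}.

\begin{lemma}\label{lem:curve}
Assume ${\sf G}_1$ and ${\sf G}_2$. Then $\Sigma_k$ has $N_k$ elements. For
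$k<d$, we have $|x|=O_V(1+|t(x)|)$ on the critical locus of
$(s,t):X\to\C^2$, with a constant depending on $V$ and the flag. The image
$\Gamma_k$ of this locus is defined by a square-free polynomial $Q_k(s,t)$
of total degree $N_k$, which is monic of degree $N_k$ in $s$.
\end{lemma}

\begin{proof}
For $k\geq1$, no $(x,\xi)\in\Ninf$ satisfies
\begin{equation}\label{eq:inf}
\xi\in\Lambda_k\quad\text{and}\quad\Lambda_{k+1}\subset x^\perp.
\end{equation}
If $\xi\in\Lambda_{k+1}$, this is ${\sf G}_1$ for $k+1$. Otherwise
$\xi\cdot x=0$ gives $\Lambda_k\subset x^\perp$, against ${\sf G}_1$ for
$k$. For $k=0$, we use the second part of ${\sf G}_1$ instead of
\eqref{eq:inf} in what follows, and $V$ instead of the polar variety.

By \eqref{eq:inf}, the critical points of $\ell_k$ on $V_k$ stay bounded
when the flag is slightly perturbed. They are nondegenerate, so their number
is the same as for a generic flag. They form a fiber of the projection
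$(\ell_{k+1},\ldots,\ell_d)$ restricted to $W((a_k,\ldots,a_d),V)$. By
\eqref{eq:inf} again, the center of this projection misses the projective
closure of the polar variety. Hence a generic fiber has $N_k$ points.

A sequence in the critical locus of $(s,t)$ with $|x|/(1+|t|)\to\infty$
would also produce a solution of \eqref{eq:inf}. This proves the growth
bound. The critical locus is thus finite over the $t$-line. Being
determinantal, it has no isolated point. For a regular value $t$, let
$Q_k(s,t)$ be the product of the $s-s(x)$ over the critical points $x$ of
$s$ on $X_t$, counted with multiplicity. There are $N_k$ factors, by
conservation of number. The growth bound shows that $Q_k$ extends to a
polynomial of total degree $N_k$. It is square-free because $Q_k(s,0)$ is.
\end{proof}

Let $E_k$ be the set of roots of $\disc_s(Q_k)$. For a good flag and $p$ as
in ${\sf G}_3$, the Morse lemma with parameters gives coordinates on $X$
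near $p$ in which
\[
s=s(p)+z_0,\qquad t=u'+\varphi(z_0)+z_1^2+\cdots+z_k^2,
\]
where $\varphi$ vanishes to order exactly $2$. Hence exactly two roots of
$Q_k(\cdot,t)$ collide at $t=u'$, and $\Gamma_k$ has there a smooth point
with a simple vertical tangent. In particular $\Sigma_{k+1}\subset E_k$. For
$t\notin E_k$, the fiber $X_t$ is therefore smooth, and $s$ has $N_k$
nondegenerate critical points on it, with distinct values.

\begin{lemma}\label{lem:generic}
The flags which are not good form a semi-algebraic set of measure zero.
\end{lemma}

\begin{proof}
For fixed $(x,\xi)$ with $\xi\cdot x=0$, the $j$-dimensional spaces
$\Lambda$ such that $\xi\in\Lambda\subset x^\perp$ have codimension
$(n-j)+(j-1)=n-1$ in the Grassmannian. This exceeds $\dim\Ninf$, so the
first part of ${\sf G}_1$ is generic. The second part is Noether position.

For the other properties we use Fubini's theorem. On a fixed smooth locally
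closed set, a generic form $a\cdot x$ has nondegenerate critical points, by
Sard's theorem. If $x(a)$ is such a point, the critical value $a\cdot x(a)$
has gradient $x(a)$ as a function of $a$. Hence, for generic $a$, distinct
critical points have distinct values, and these differ from $a\cdot p$ for a
given point $p$ outside the set. We apply this to $V_k$ and to the sets
$X_{u'}\setminus\{p\}$, which do not depend on $\ell_k$. The condition on
the Hessian at $p$ also holds for generic $a_k$.

Finally, changing $b_k$ and $b_{k+1}$ only translates the $(s,t)$-plane. If
$b_{k+1}$ avoids finitely many real lines, the segments $[0,u')$ avoid
$E_k$. If then $b_k$ avoids finitely many real lines and arcs, the required
families are in star position and $Q_k(0,t)\neq0$ on these segments.
\end{proof}

From now on, the flag is good.

\subsection{Thimbles}

The maps $\ell_k:V_k\to\C$ and $(s,t):X\to\C^2$, for $k\geq1$, need not be
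proper, but ${\sf G}_1$ provides a substitute. Over a compact subset of the
target, and outside a compact subset of $V$, the differential of
$(\ell_k,\ldots,\ell_d)$ on $V$ has a right inverse of bounded norm.
Otherwise there would be points $x_\nu\to\infty$ with bounded images, and
unit forms $\xi_\nu\in\Lambda_k$ whose restrictions to $T_{x_\nu}V$ tend to
$0$. Their limit would contradict ${\sf G}_1$.

Vector fields on the target can thus be lifted to vector fields which are
bounded at infinity over compact sets. These can be glued, by a partition of
unity, with prescribed lifts near the critical points, and their
trajectories do not escape in finite time. This is all that properness is
used for in Ehresmann's theorem and in Picard--Lefschetz theory
\cite[\S\S5--6]{Lamotke}. In particular, our maps are locally trivial
fibrations outside their critical values, and the following holds.

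Let $k\geq1$ and let $Y$ be $V_k$ or a fiber $X_t$ with $t\notin E_k$.
Assume that the critical values $u_1,\ldots,u_N$ of $s=\ell_k$ on $Y$ are in
star position, and set $F=Y\cap\{s=0\}$. The \emph{lasso} around $u_i$
follows $[0,u_i]$, turns once counterclockwise around $u_i$, and comes back.
\begin{itemize}
\item[${\sf P}_1$] $H_j(Y,F)=0$ for $j\neq k$, and $H_k(Y,F)$ is free on the
thimbles $e_1,\ldots,e_N$ over the segments $[0,u_i]$. Each of them is
defined up to sign.
\item[${\sf P}_2$] The monodromy along the $i$-th lasso acts on $H_{k-1}(F)$
by $T_i(y)=y+\varepsilon_k\langle y,\partial e_i\rangle\partial e_i$. Here
$\langle\cdot,\cdot\rangle$ is the intersection form and the sign
$\varepsilon_k$ depends only on $k$. Moreover
$T_i(\partial e_i)=(-1)^k\partial e_i$.
\item[${\sf P}_3$] The vanishing cycle $\partial e_i$ has infinite order in
$H_{k-1}(F)$.
\end{itemize}
Property ${\sf P}_3$ is special to the affine case. Attaching a $k$-cell to
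$F$ along $\partial e_i$ gives the homotopy type of the fiber over $u_i$.
This fiber is affine of dimension $k-1$, so it has no homology in degree $k$
\cite{Hamm}.

We define a bilinear form on $H_k(Y,F)$ by
$B(y,z)=\varepsilon_k\langle\partial y,\partial z\rangle$. It is
$(-1)^{k-1}$-symmetric, and $B(v,v)=(-1)^k-1$ for every thimble $v$. For a
thimble $v$, the following maps are inverse to each other:
\begin{equation}\label{eq:tau}
\tau_v(y)=y+B(y,v)v,\qquad \tau_v^{-1}(y)=y+(-1)^{k-1}B(y,v)v.
\end{equation}

\begin{lemma}\label{lem:path}
Let $y$ be the thimble over a path from $0$ to a critical value. If the path
is prefixed by the $i$-th lasso, run in the direction which replaces
$\partial y$ by $T_i^{\pm1}(\partial y)$, then $y$ is replaced by
$\tau_{e_i}^{\pm1}(y)$. Consequently, if a path from $0$ to $u_j$ crosses
the half-lines $\{\rho u_i\mid\rho>1\}$ a total of $w$ times, its thimble is
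the image of $\pm e_j$ by a product of $w$ maps $\tau_{e_i}^{\pm1}$.
\end{lemma}

\begin{proof}
The lasso adds to $y$ a class supported over a thin neighborhood of
$[0,u_i]$. By ${\sf P}_1$ over this neighborhood, the class is a multiple of
$e_i$. By ${\sf P}_3$, the coefficient is determined by the boundary, which
is given by ${\sf P}_2$. The complement of the closed half-lines is
star-shaped, so a path with $w$ crossings is homotopic to $w$ lassos
followed by a segment.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Set $C_k=H_k(V_k,V_{k-1})$. By ${\sf P}_1$, it is free of rank $N_k$, and
the other homology groups of the pair vanish. As for cellular homology, the
boundary maps $\partial_k:C_k\to C_{k-1}$, $k\geq1$, form a complex which
computes $H_*(V)$, and $H_k(V_k)$ is a subgroup of $C_k$. We write $B_k$ for
the form $B$ on $C_k$. To start the recursion, we give $C_0$ the basis
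formed by the points of $V_0$ and we set $B_0=0$. We also let $\partial_0$
be the sum of the coordinates on $C_0$. This map is not part of the complex.

We show that $\partial_k$, $B_k$ and the curve $\Gamma_k$ determine
$\partial_{k+1}$ and $B_{k+1}$. Fix $k<d$ and $u'\in\Sigma_{k+1}$, and set
$N=N_k$. For $0\leq\lambda<1$, let $u_1(\lambda),\ldots,u_N(\lambda)$ be the
roots of $Q_k(s,\lambda u')$. By ${\sf G}_4$, they are distinct, non-zero
and analytic in $\lambda$. An \emph{event} is a value of $\lambda$ at which
they are not in star position.

There are $\Delta^{O(1)}$ events. Indeed, if $u_i/u_j$ were real and
positive on an interval, it would be real and non-zero on $[0,1)$. It would
then be positive at $\lambda=0$, against ${\sf G}_2$. The events thus form a
finite semi-algebraic set, and ${\sf R}_2$ bounds its cardinality.

\begin{framed}
\noindent\textsc{Transport}$(k,u')$
\begin{enumerate}
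\item Let $v_1,\ldots,v_N$ be the basis $e_1,\ldots,e_N$ of $C_k$.
\item Take the events in increasing order. For each ray which contains
several roots at the time of the event, compare the orders of their
arguments just before and just after. Pass from the first order to the
second by at most $N^2$ transpositions of neighbors. When $u_i$ and $u_j$
are transposed, with $|u_i|<|u_j|$, replace $v_j$ by $\tau_{v_i}(v_j)$ if
$u_j$ gets the larger argument, and by $\tau_{v_i}^{-1}(v_j)$ otherwise.
\item Let $u_+$ and $u_-$ be the two roots which collide at $\lambda=1$,
where $u_+$ has the larger argument for $\lambda$ close to $1$. Change the
sign of $v_-$ if needed, so that $\partial_kv_+=\partial_kv_-$.
\end{enumerate}
\end{framed}

\begin{proposition}\label{prop:rec}
At the end of \textsc{Transport}, the $v_i$ form a basis of $C_k$. The
thimble $e'\in C_{k+1}$ over $[0,u']$ can be oriented so that
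\[
\partial_{k+1}e'=v_+-v_-.
\]
If $z\in C_{k+1}$ and $\partial_{k+1}z=\sum_iy_iv_i$, then
$B_{k+1}(z,e')=(-1)^ky_--y_+$.
\end{proposition}

\begin{proof}
If $k=0$, then $v_+$ and $v_-$ are the two points which merge over $[0,u']$,
and the monodromy exchanges them. This gives both formulas. Assume $k\geq1$.

The motion of the roots extends to a compactly supported isotopy of the
$s$-plane which fixes a neighborhood of $0$ and is a translation near each
root. This isotopy lifts to diffeomorphisms $X_0\to X_{\lambda u'}$. Near
the critical points we use coordinates in which $s=u_i+\sum z_j^2$, and
elsewhere we use bounded lifts. The diffeomorphisms identify the groups
$H_k(X_t,X_t\cap\{s=0\})$ along $[0,u')$ with $C_k$, and they preserve $B$.

We claim that between events, $v_i$ is the thimble over $[0,u_i(\lambda)]$.
This thimble is the thimble in $X_0$ over the pull-back of the segment by
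the isotopy. It is constant between events, and it depends only on the
homotopy class of the motion of the roots in $\C\setminus\{0\}$. Near an
event, the roots on a common ray have distinct moduli, so their arguments
can be moved freely. We may therefore assume that the transpositions of
Step~2 occur one at a time.

In such a transposition, $u_i$ crosses $[0,u_j]$, and only the $j$-th
thimble changes. Suppose that $u_j$ gets the larger argument. Going out
along the old path and back along the new one is then a counterclockwise
loop around $u_i$. By Lemma~\ref{lem:path}, the new thimble is
$\tau_{v_i}(v_j)$. The other case is the reverse move. This proves the
claim.

Now take $t$ close to $u'$ and let it turn once counterclockwise around
$u'$. Let $T'$ be the monodromy of the pair $(X_t,X_t\cap\{s=0\})$, acting
on $C_k$. By ${\sf G}_3$, the map $(s,t)$ is a submersion along $\{s=0\}$
for $t$ near $u'$. The family of pairs is thus trivial over a small disc,
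outside a Milnor ball around the critical point of $t$. The homology in
degree $k$ of the Milnor fiber is generated by the vanishing cycle. Hence
\begin{equation}\label{eq:var}
T'y-y\in\Z\,\partial_{k+1}e'\qquad\text{for all }y\in C_k.
\end{equation}

During the loop, $u_+$ and $u_-$ make a counterclockwise half-turn around
each other. The other roots stay in disjoint sectors. Up to homotopy, $u_+$
passes between $0$ and $u_-$, and no root crosses $[0,u_+]$. Therefore
$T'v_+=\pm v_-$, and $T'v_i=\pm v_i$ for the roots which do not collide.
Choose the sign of $v_-$ so that $T'v_+=v_-$. The vector $v_+-v_-$ is
primitive, so \eqref{eq:var} shows that it equals $\partial_{k+1}e'$ for one
orientation of $e'$. Then $\partial_kv_+=\partial_kv_-$. By ${\sf P}_3$,
this equality characterizes our choice of sign, which justifies Step~3.

By \eqref{eq:var}, $T'$ fixes the other $v_i$. By ${\sf P}_2$ at level
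$k+1$, it multiplies $v_+-v_-$ by $(-1)^{k+1}$. Hence
$T'v_-=v_-+(-1)^k(v_+-v_-)$, and
\[
T'y=y+\big((-1)^ky_--y_+\big)\,\partial_{k+1}e'.
\]
Comparing with ${\sf P}_2$ gives the formula for $B_{k+1}$.
\end{proof}

The maps \eqref{eq:tau} are quadratic in $v$, so each step of
\textsc{Transport} could a priori multiply the bit sizes by a constant
factor. The next statement, proved in Section~\ref{sec:hodge}, shows that
this does not happen.

\begin{proposition}\label{prop:gram}
Let $k\geq1$ and let $Y$ be $V_k$ or a fiber $X_t$ with $t\notin E_k$.
Assume that the critical values of $\ell_k$ on $Y$ are in star position.
Then the thimbles over the segments satisfy
$|B(e_i,e_j)|\leq\exp(O(\Delta^6))$.
\end{proposition}

\begin{lemma}\label{lem:size}
All vectors occurring in \textsc{Transport} have coordinates of bit size
$\Delta^{O(1)}$.
\end{lemma}

\begin{proof}
For $k=0$ the vectors do not change. Let $k\geq1$, and let $b$ be the bound
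of Proposition~\ref{prop:gram}. Consider the basis $(v_i)$ just before an
event. We have $|B_k(v_i,v_j)|\leq b$, so the maps $\tau_{v_i}^{\pm1}$ have
norm at most $1+b$ for the $\ell^1$-norm in this basis.

The transpositions of Step~2 only move arguments within thin sectors. Each
vector produced during the event is therefore a thimble over a path along
which the modulus increases, and which stays in such a sector. The homotopy
class of this path is determined by the side on which it passes each root.
It has a representative made of radial pieces and at most $N$ short circular
arcs, which crosses the half-lines of Lemma~\ref{lem:path} at most $N^2$
times. Hence the vector has norm at most $(1+b)^{N^2}$ in the basis $(v_i)$.
We conclude by multiplying these bounds over the $\Delta^{O(1)}$ events.
\end{proof}

By Proposition~\ref{prop:rec} and Lemma~\ref{lem:size}, the entries of all
the $\partial_k$ have bit size $\Delta^{O(1)}$. The torsion subgroup of
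$H_k(V)$ is that of the cokernel of $\partial_{k+1}$. Its order divides
every minor of $\partial_{k+1}$ whose size is the rank. These minors have
bit size $\Delta^{O(1)}$ by Hadamard's inequality, and at most $\Delta$ of
the $C_k$ are non-zero. This proves Theorem~\ref{thm:main}.

\section{Proof of Proposition~\ref{prop:gram}}\label{sec:hodge}

We first introduce a class of local systems whose monodromy is bounded in
terms of hyperbolic lengths. We then show that the local systems attached to
$V$ stay in this class when the curves $\Gamma_j$ are deformed. Finally, we
choose a deformation for which the relevant loops are short.

\subsection{Local systems of Hodge type}

Let $U$ be a smooth connected quasi-projective variety. A Hermitian metric
on a flat bundle over $U$ splits the connection as
$\nabla=\nabla^u+\theta+\theta^*$, where $\nabla^u$ is unitary and $\theta$
has type $(1,0)$. The metric is \emph{pluriharmonic} if
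\[
\nabla_\zeta=\nabla^u+\zeta\theta+\bar\zeta\theta^*
\]
is flat whenever $|\zeta|=1$. It is \emph{tame} if the eigenvalues of
$\theta$ have logarithmic poles along the boundary of a normal crossing
compactification. It is \emph{pure imaginary} if moreover their residues are
purely imaginary.

A \emph{polarized complex variation of Hodge structure}, or \emph{variation}
for short, is a flat bundle with a metric and a $\nabla^u$-stable orthogonal
decomposition $\bigoplus_pH^p$ such that $\theta$ lowers $p$ by one. Its
metric is pluriharmonic. It is tame and pure imaginary, since $\theta$ is
nilpotent. We use the following results.
\begin{itemize}
\item[${\sf H}_1$] The local system of a variation is semisimple, and each
of its irreducible summands underlies a variation
\cite[\S\S1.12--1.13]{Deligne}.
\item[${\sf H}_2$] An irreducible complex local system on $U$ has a tame
pure imaginary pluriharmonic metric, unique up to a constant factor. The
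restriction of this metric to a smooth algebraic curve is tame and pure
imaginary \cite{JZ}, \cite[Part~5]{Mochizuki}.
\item[${\sf H}_3$] For a tame pluriharmonic metric on a punctured disc, let
$\alpha_j$ be the residues of the eigenvalues of $\theta$. The eigenvalues
of the monodromy have moduli $\exp(4\pi\,{\rm Im}\,\alpha_j)$, for a
suitable orientation of the loop \cite[p.~720]{Simpson90}.
\item[${\sf H}_4$] Let $\LL$ be a polarizable rational variation of Hodge
structure on $U$ with an invariant lattice. Let $\iota:U\to U'$ be an open
immersion and $f:U'\to\C$ a morphism. On a Zariski dense open subset of
$\C$, the sheaves $R^if_*\iota_!\LL$ underlie graded-polarizable variations
of mixed Hodge structure \cite{Saito}.
\end{itemize}

We say that a local system is \emph{of Hodge type} if all the irreducible
subquotients of its complexification underlie variations. This class is
stable under subquotients and extensions. By ${\sf H}_1$, it is also stable
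under restriction to curves. It contains the local systems with finite
monodromy.

The next lemma is due to Simpson for projective varieties
\cite[\S4]{Simpson92}. We follow his argument.

\begin{lemma}\label{lem:extend}
Let $C\subset U$ be a smooth connected locally closed curve such that
$\pi_1(C)\to\pi_1(U)$ is onto. If the restriction to $C$ of a local system
$\LL$ is of Hodge type, then so is $\LL$.
\end{lemma}

\begin{proof}
We may assume that $\LL$ is complex and irreducible. Then so is $\LL|_C$.
Give $\LL$ the metric of ${\sf H}_2$. By uniqueness, we may assume that it
restricts to the metric of the variation on $C$. For $|\zeta|=1$, the map
$g_\zeta$ which acts by $\zeta^{-p}$ on $H^p$ is an isometry over $C$
carrying $\nabla$ to $\nabla_\zeta$. Since $\pi_1(C)$ surjects onto
$\pi_1(U)$, it extends to an isomorphism of flat bundles over $U$.

In particular, the local monodromies of $\nabla_\zeta$ along the boundary do
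not depend on $\zeta$, up to conjugacy. By ${\sf H}_3$, neither does the
family of the numbers ${\rm Im}(\zeta\alpha_j)$. Hence all the residues
$\alpha_j$ vanish, and the metric is also pure imaginary for $\nabla_\zeta$.
By uniqueness, $g_\zeta$ is an isometry over $U$. It is therefore parallel
for $\nabla^u$, and it conjugates $\theta$ to $\zeta\theta$. If $\zeta$ is
not a root of unity, its eigenbundles define a variation on $U$.
\end{proof}

Let $Q(s,t)$ be square-free and monic in $s$, and let $E$ be the set of
roots of its discriminant. Let $U=\{Q\neq0\}$, with inclusion
$\iota:U\to\C^2$. By the theorem of Zariski and van Kampen, the fundamental
group of any line $U\cap\{t=t_0\}$ with $t_0\notin E$ surjects onto
$\pi_1(U)$. For a local system $\LL$ on $U$, the groups
$H^1(\C\times\{t\},\iota_!\LL)$ form a local system on $\C\setminus E$. We
denote it by $\mathscr R(\LL)$. It is the restriction of
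$R^1t_*\iota_!\LL$.

\begin{lemma}\label{lem:image}
If $\LL$ is a rational local system of Hodge type with an invariant lattice,
then $\mathscr R(\LL)$ is of Hodge type.
\end{lemma}

\begin{proof}
By the long exact sequence of cohomology, we may assume that $\LL$ is
semisimple. Then $\LL_\C$ underlies a variation. Let $\psi$ be the flat
Hermitian form equal to $(-1)^p$ times the metric on $H^p$. Flat Hermitian
forms make up a real vector space defined over $\Q$. Those close to $\psi$
can be written $\psi(A\cdot,\cdot)=\psi(\sqrt A\cdot,\sqrt A\cdot)$, with
$A$ flat and self-adjoint for $\psi$. After applying a flat automorphism, we
may thus assume that $\psi$ is defined over $\Q(i)$.

Consider the rational local system $\LL\otimes\Q(i)\simeq\LL^2$. Its
complexification is $\LL_\C\oplus\overline{\LL_\C}$. The pieces
$H^p\oplus\overline{H^{-p}}$ make it a rational variation of Hodge structure
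of weight $0$, polarized by ${\rm Re}\,\psi$. By ${\sf H}_4$ and
${\sf H}_1$, the local system $\mathscr R(\LL)$ is of Hodge type on a
Zariski dense open set. Lemma~\ref{lem:extend} concludes.
\end{proof}

The following is the Schwarz lemma argument of \cite{Deligne}, with the
dependence on the rank made explicit.

\begin{lemma}\label{lem:schwarz}
Let $\LL$ be a local system of Hodge type, of rank at most $r$, on a
hyperbolic curve. Every eigenvalue $\mu$ of its monodromy along a loop of
hyperbolic length $l$ satisfies $\log|\mu|\leq\sqrt2\,r^{3/2}\,l$.
\end{lemma}

\begin{proof}
We may assume that $\LL$ is an irreducible variation. The indices $p$ which
occur then form an interval, which we shift into $[0,r]$. Pull back to the
unit disc and write $\theta=\phi\,dz$. For the Hilbert--Schmidt norm, the
curvature formula for Hodge bundles gives
\[
\partial_z\partial_{\bar z}\log|\phi|^2\geq|[\phi,\phi^*]|^2/|\phi|^2
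\]
wherever $\phi\neq0$; see \cite[\S2]{Simpson90}. Let $P$ act by $p$ on
$H^p$. Then $|P|^2\leq r^3$ and
\[
\tr(P[\phi,\phi^*])=\tr([P,\phi]\phi^*)=-|\phi|^2.
\]
By the Cauchy--Schwarz inequality, the function $\chi=|\phi|^2/r^3$
satisfies $\partial_z\partial_{\bar z}\log\chi\geq\chi$. The
Ahlfors--Schwarz lemma yields $\chi\leq2/(1-|z|^2)^2$. A non-zero flat
section $v$ thus satisfies
\[
\big|d\log|v|\big|\leq2|\phi|\,|dz|\leq\sqrt2\,r^{3/2}\,\frac{2|dz|}{1-|z|^2}.
\]
We apply this to an eigenvector and integrate along the loop.
\end{proof}

\subsection{Deformation of the tower of curves}

Let $Y=X_{t^*}$ be the fiber of Proposition~\ref{prop:gram}, at level $k$.
To include the case $k=d$, we set $V_{d+1}=V\times\C$, with $t$ the second
projection. Then $Q_d$ does not depend on $t$ and $E_d$ is empty. We may
assume $N_k\geq2$.

For $1\leq j\leq k$, we consider two rational local systems, both with an
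invariant lattice.
\begin{itemize}
\item $\MM_j$, on $\C\setminus\Sigma_j$, is the cohomology in degree $j-1$
of the fibers of $\ell_j:V_j\to\C$.
\item $\LL_j$, on $\C^2\setminus\Gamma_j$, is the cohomology in degree $j-1$
of the fibers of $(\ell_j,\ell_{j+1}):V_{j+1}\to\C^2$.
\end{itemize}
Their rank is at most $N_{j-1}\leq\Delta$. They have the following
properties.
\begin{itemize}
\item[${\sf T}_1$] $\MM_1$ has finite monodromy.
\item[${\sf T}_2$] The restriction of $\LL_j$ to the line $t=0$ is $\MM_j$.
\item[${\sf T}_3$] For $j<k$, the restriction of $\MM_{j+1}$ to
$\C\setminus E_j$ is a quotient of $\mathscr R(\LL_j)$.
\end{itemize}
Only ${\sf T}_3$ needs a proof. At level $j$, take $t\notin E_j$ and
consider $s:X_t\to\C$. The preimage of a small disc is homotopy equivalent
to the central fiber, so $R^js_*\Q=0$. Constructible sheaves on $\C$ have no
cohomology in degrees $\geq2$. The Leray spectral sequence thus gives
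$H^j(X_t,\Q)=H^1(\C,R^{j-1}s_*\Q)$. The sheaf $R^{j-1}s_*\Q$ contains the
restriction of $\iota_!\LL_j$, and the quotient has finite support. We get a
surjection $H^1(\C\times\{t\},\iota_!\LL_j)\to H^j(X_t,\Q)$. It is a
morphism of local systems, because the map $s:X_t\to\C$ is topologically
locally constant for $t\notin E_j$.

Write $\disc_s(Q_j)=c_j\prod_i(t-t_{j,i})^{m_{j,i}}$, with distinct
$t_{j,i}$. For $j<k$, number these roots so that the first $N_{j+1}$ form
$\Sigma_{j+1}$. We now keep the integers $N_j$ and $m_{j,i}$ and let
everything else vary. A \emph{tower} consists of the following data:
\begin{itemize}
\item a sequence $\Sigma_1$ of $N_1$ distinct complex numbers;
\item for $1\leq j\leq k$, a number $c_j\neq0$, a sequence $E_j=(t_{j,i})_i$
of distinct numbers, and a polynomial $Q_j$ of total degree $N_j$, monic of
degree $N_j$ in $s$, such that
\[
\disc_s(Q_j)=c_j\prod_i(t-t_{j,i})^{m_{j,i}},\qquad
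Q_j(s,0)=\prod_{u\in\Sigma_j}(s-u),
\]
where $\Sigma_j$ denotes the first $N_j$ terms of $E_{j-1}$ when $j\geq2$;
\item a number $t^*$, and numbers $u_1,\ldots,u_{N_k}$ in star position such
that $Q_k(s,t^*)=\prod_i(s-u_i)$;
\item a real number $\kappa\geq4$ such that
\begin{equation}\label{eq:kappa}
\kappa^{-1}\leq|u_i|\leq\kappa\quad\text{and}\quad
|u_i-u_{i'}|\geq\kappa^{-1}\quad\text{for all }i\neq i'.
\end{equation}
\end{itemize}
Towers form a semi-algebraic set. The variety $V$, the flag and $t^*$ give a
point of it, for $\kappa$ large enough. Let $\mathscr T$ be the connected
component of this point.

\begin{lemma}\label{lem:tower}
For every tower in $\mathscr T$, there is a local system of Hodge type on
$\C\setminus\{u_1,\ldots,u_{N_k}\}$ whose monodromies along the lassos are,
up to simultaneous conjugacy, those of the original $\LL_k$ on the original
line $t=t^*$.
\end{lemma}

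\begin{proof}
Join the original tower to the given one by a path in $\mathscr T$, with
parameter $\sigma\in[0,1]$. The points of $\Sigma_j$ and of $E_j$ move
without collision, so their complements form trivial fibrations over
$[0,1]$. Over the set of $(\sigma,t)$ with $t\notin E_j$, the roots of
$Q_j(\cdot,t)$ are distinct. Hence the complement of these roots is a
locally trivial fibration over this set. In each of these families, the
inclusion of a slice $\sigma={\rm const}$ is a homotopy equivalence.

It follows that $\MM_j$, and the restriction of $\LL_j$ to
$\{t\notin E_j\}$, extend uniquely along the path, and so do morphisms
between local systems. The groups defining $\mathscr R(\LL_j)$ form a local
system in $(\sigma,t)$. Thus ${\sf T}_1$, ${\sf T}_2$ and ${\sf T}_3$ hold
for all $\sigma$.

The deformed $\LL_j$ extends across the lines $t=t_{j,i}$, to the whole of
$\{Q_j\neq0\}$. Indeed, since $Q_j$ is monic, we can fix $s_0$ large and
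$\epsilon$ small so that the circle $\{s=s_0,\ |t-t_{j,i}|=\epsilon\}$ is a
meridian of this line for every $\sigma$. Its monodromy is trivial for
$\sigma=0$, hence for all $\sigma$.

We now argue by induction at $\sigma=1$. By ${\sf T}_1$, $\MM_1$ is of Hodge
type. If $\MM_j$ is of Hodge type, then so is $\LL_j$, by ${\sf T}_2$ and
Lemma~\ref{lem:extend}. By Lemma~\ref{lem:image} and ${\sf T}_3$, the local
system $\MM_{j+1}$ is of Hodge type on $\C\setminus E_j$. By
Lemma~\ref{lem:extend}, it is so on $\C\setminus\Sigma_{j+1}$. In the end
$\LL_k$ is of Hodge type, and we restrict it to the line $t=t^*$. The $u_i$
stay in star position along the path, so the lassos vary continuously and
their monodromies do not change.
\end{proof}

\begin{lemma}\label{lem:small}
Some tower in $\mathscr T$ satisfies
$\log\log\kappa=O(\Delta^2\log\Delta)$.
\end{lemma}

\begin{proof}
We have $N_j\geq1$ for $j\leq k$, and $E_j$ has at most $N_j^2$ terms. A
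tower thus has $O(\sum_jN_j^2)=O(\Delta^2)$ real coordinates. The set of
towers is defined without quantifiers by $\Delta^{O(1)}$ polynomials with
integer coefficients, whose degrees and bit sizes are $\Delta^{O(1)}$. We
apply ${\sf R}_3$.
\end{proof}

\subsection{Length of the lassos}

\begin{lemma}\label{lem:length}
Let $u_1,\ldots,u_N$ be in star position and satisfy \eqref{eq:kappa}, with
$N\geq2$ and $\kappa\geq4$. Each lasso is homotopic in
$\Omega=\C\setminus\{u_1,\ldots,u_N\}$ to a loop based at $0$ of hyperbolic
length $O(N^2\log\log\kappa)$.
\end{lemma}

\begin{proof}
We use the easy half of an estimate of Beardon and Pommerenke \cite{BP}. For
$z\in\Omega$, let $u$ be a nearest puncture and let $\rho=|z-u|$. Let
$\beta$ be the minimum of $|\log(\rho/|u'-u|)|$ over the other punctures
$u'$. Then $\Omega$ contains the disc of radius $\rho$ centered at $z$, and
the annulus $\rho e^{-\beta}<|w-u|<\rho e^\beta$. The hyperbolic density at
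$z$ is therefore at most
\[
\min\Big(\frac2\rho,\frac{\pi}{2\beta\rho}\Big)\leq\frac4{\rho(1+\beta)}
\leq\sum_{i\neq j}
\frac{4}{|z-u_i|\,\big(1+\big|\log\frac{|z-u_i|}{|u_j-u_i|}\big|\big)}.
\]
The discs of radius $1/(3\kappa)$ around the punctures are disjoint and do
not contain $0$. Push the lasso out of them. It then consists of at most
$2N$ circular arcs, each of length at most $4\pi$, and of parts of a segment
traversed twice.

Consider one term of the sum, and let $\eta$ be the distance from $u_i$ to
the line containing the segment. The part where $|z-u_i|\leq2\eta$
contributes $O(1)$. On the rest, $|dz|\leq2|dr|$, where $r=|z-u_i|$ lies in
$[1/(3\kappa),2\kappa]$. This part contributes at most a constant times
\[
\int_{1/(3\kappa)}^{2\kappa}
\frac{dr}{r\,\big(1+\big|\log r-\log|u_j-u_i|\big|\big)}
=O(\log\log\kappa).\qedhere
\]
\end{proof}

\subsection{Bound on the intersection numbers}

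Let $b=B(e_i,e_j)$. We may assume $|b|\geq3$, so $i\neq j$. The Gram
determinant of $e_i,e_j$ is $b^2$ or $4-b^2$. Hence $\partial e_i$ and
$\partial e_j$ span a plane in $H_{k-1}(F,\Q)$. By ${\sf P}_2$, the product
$T_iT_j$ acts on this plane with determinant $1$ and trace $(-1)^k(2-b^2)$.
Both $T_iT_j$ and its contragredient thus have an eigenvalue of modulus at
least $(b^2-2)/2$.

Take the tower of Lemma~\ref{lem:small}. By Lemma~\ref{lem:tower}, this
eigenvalue occurs in the monodromy of a local system of Hodge type, of rank
at most $\Delta$, along a product of two lassos. By Lemma~\ref{lem:length},
this product is homotopic to a loop of length $O(\Delta^4\log\Delta)$.
Lemma~\ref{lem:schwarz} gives
\[
\log\frac{b^2-2}{2}=O(\Delta^{11/2}\log\Delta),
\]
which proves Proposition~\ref{prop:gram}.

\section{Projective varieties}\label{sec:proj}

We prove the first two statements of Theorem~\ref{thm:proj}.

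{\bf Smooth varieties.} Let $Y$ be a generic hyperplane section of $Z$, and
let $V=Z\setminus Y$. Consider the Gysin sequence
\[
H_{j+1}(Z)\to H_{j-1}(Y)\to H_j(V)\to H_j(Z)\to H_{j-2}(Y).
\]
Let $j\leq d-1$. By the weak Lefschetz theorem, the two groups of $Y$ are
those of $Z$. By the hard Lefschetz theorem, the first map has finite
cokernel. The map $H_j(V)\to H_j(Z)$ thus has finite kernel, and
\[
\tors(H_j(Z))\leq\tors(H_j(V))\cdot\tors(H_{j-2}(Z)).
\]
By induction, $\tors(H_j(Z))\leq\tors(H_*(V))$ for $j\leq d-1$. Poincar\'e
duality gives $\tors(H_j(Z))=\tors(H_{2d-1-j}(Z))$. Statement (1) now
follows from Theorem~\ref{thm:main}.

{\bf Arbitrary algebraic sets.} We may assume $Z\neq\emptyset$ and
$Z\neq\P^n$. Multiplying the equations by powers of the variables and taking
generic linear combinations, we may assume that $Z$ is defined by $n+1$
forms $F_0,\ldots,F_n$ of degree $D$. We use Jouanolou's device \cite{Jou}.
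Set $G=\sum_iy_iF_i(x)$ and
\[
V_Z=\{(x,y)\in\P^n\times\P^n\mid G(x,y)\neq0\}.
\]
The first projection makes $V_Z$ a bundle of affine spaces over
$\P^n\setminus Z$, so these two spaces have the same homology. The functions
$x^\alpha y_i/G$, with $|\alpha|=D$, embed $V_Z$ as a smooth closed subset
of dimension $2n$ in $\C^M$, where $M=(n+1)\binom{n+D}{n}=D^{O(n)}$.

\begin{lemma}\label{lem:bezout}
We have $\Delta(V_Z)=D^{O(n)}$.
\end{lemma}

\begin{proof}
The forms of a good flag are $\ell_j=G_j/G$, with $G_j$ of bidegree $(D,1)$.
Choose an affine chart $\C^{2n}$ of $\P^n\times\P^n$ which contains all the
critical points at level $k$. Each of them gives an isolated solution
$(x,y,u,\mu)$ of
\begin{equation}\label{eq:lagrange}
G_k=uG,\qquad G_j=0\ \ (j>k),\qquad dG_k-u\,dG=\sum_{j>k}\mu_j\,dG_j.
\end{equation}
This system has at most $4n+1$ unknowns and degree at most $D+2$. By
B\'ezout's inequality, $N_k\leq(D+2)^{4n+1}$.
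\end{proof}

It remains to recover the cohomology of $Z$. Let $j$ be odd. If
$j>2\dim Z$, then $H^j(Z)=0$. Otherwise $H^j(\P^n)=0$, and
$H^{j+1}(\P^n)\to H^{j+1}(Z)$ is injective. The exact sequence of the pair
and Lefschetz duality give
\begin{equation}\label{eq:odd}
H^j(Z)\simeq H^{j+1}(\P^n,Z)\simeq H_{2n-j-1}(V_Z).
\end{equation}
For even $j$, fix a smooth plane cubic $E$ defined over $\Z$. The Segre
image of $Z\times E$ in $\P^{3n+2}$ is defined in degree at most
$\max(D,3)$, so \eqref{eq:odd} applies to it. By the K\"unneth formula,
\begin{equation}\label{eq:even}
H^{j+1}(Z\times E)\simeq H^{j+1}(Z)\oplus H^j(Z)^2\oplus H^{j-1}(Z).
\end{equation}
This determines $H^j(Z)$, by the structure theorem for finitely generated
abelian groups. Homology and cohomology have the same total torsion, so
statement (2) follows from Theorem~\ref{thm:main} and
Lemma~\ref{lem:bezout}.

\section{Algorithms}\label{sec:algo}

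{\bf Terminology and computational model.} Our algorithms draw random
integers and return the correct answer with probability at least $3/4$. In
Theorem~\ref{thm:algo} we count operations in $\Q$ at unit cost, as in
\cite{GLS,SS16}, and we also allow sign tests. The stated cost is that of a
run whose random choices are successful. We work over $\Q(i)$, which changes
it by a constant factor.

A \emph{lifting fiber} for $V$ \cite{GLS} has two parts. The first is a
\emph{lifting system}, that is, a reduced regular sequence
$\mathbf H=(H_1,\ldots,H_{n-d})$ vanishing on $V$. The second is a rational
parametrization of a section of $V$ by $d$ affine forms $y_1,\ldots,y_d$.
This section is required to consist of $\deg(V)$ points, at which
$\jac(\mathbf H,y_1,\ldots,y_d)$ is invertible.

\begin{framed}
\noindent\textsc{Homology}

\noindent{\bf Input:} a lifting fiber for a smooth $d$-equidimensional set
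$V\subset\C^n$.
\begin{enumerate}
\item Choose a flag with random coefficients in $\Z[i]$.
\item Compute $Q_0,\ldots,Q_{d-1}$, and polynomials whose roots are
$\Sigma_0,\ldots,\Sigma_d$.
\item Set $\partial_0=(1,\ldots,1)$ and $B_0=0$.
\item For $k=0,\ldots,d-1$, run \textsc{Transport}$(k,u')$ for every
$u'\in\Sigma_{k+1}$. Deduce $\partial_{k+1}$, and then $B_{k+1}$, by
Proposition~\ref{prop:rec}.
\item Return $\partial_1,\ldots,\partial_d$ and their Smith normal forms.
\end{enumerate}
\end{framed}

Step~2 is a computation of polar curves of the kind performed in
\cite{BGHLMS}. We give a direct version.

\begin{lemma}\label{lem:compute}
Assume that the flag is good and that, for every $k$, the matrix
$\jac(\mathbf H)$ has rank $n-d$ at the critical points of $\ell_k$ on
$V_k$. Then Step~2 can be performed with $(Ln\Delta)^{O(1)}$ operations.
\end{lemma}

\begin{proof}
We use Newton--Hensel lifting. Given a rational parametrization of simple
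solutions of a square system depending on a parameter, it expands them as
power series. Its cost is polynomial in their number, the precision, the
number of unknowns and the cost of evaluating the system \cite{GLS}.

First lift the given fiber along the sections $(1-z)y_j+z\ell_j=0$. The
coefficients of the parametrization of these sections by $\ell_0$ are
obtained from the Chow form of $V$. They are rational functions of $z$ of
degree at most $d\deg(V)$, regular at $0$ and at $1$. We reconstruct them
and set $z=1$. This gives a parametrization of $V_0$.

Suppose that the critical points at level $k<d$ are known. With their
Lagrange multipliers, which are found by linear algebra, they are simple
solutions at $t=0$ of the square system
\[
\mathbf H=0,\qquad\ell_{k+1}=t,\qquad\ell_j=0\ \ (j>k+1),\qquad
a_k=\nu\cdot\jac(\mathbf H)+\sum_{j>k}\mu_ja_j.
\]
Lift them to series $p_1(t),\ldots,p_{N_k}(t)$ modulo $t^{N_k+1}$. This
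determines
\[
Q_k=\prod_j\big(s-s(p_j)\big)\qquad\text{and}\qquad
w=\sum_jp_j\prod_{l\neq j}\big(s-s(p_l)\big),
\]
because the growth bound of Lemma~\ref{lem:curve} shows that the coordinates
of $w$ are also polynomials of total degree at most $N_k$.

The critical points at level $k+1$ correspond bijectively to the solutions
of
\[
Q_k=\partial_sQ_k=0,\qquad\partial_tQ_k\neq0.
\]
One inclusion was seen in Section~\ref{sec:prelim}. Conversely, consider a
point of the critical curve of $(s,t)$ which is not critical for $t$. Near
it, $ds=\mu\,dt$ along the curve with $\mu$ holomorphic, so no branch
through it has a vertical tangent. On the critical curve we have
$x\,\partial_sQ_k=w$. Differentiating with respect to $s$ at a critical
point of $t$ gives $x=\partial_sw/\partial_s^2Q_k$. Solving the bivariate
system above thus yields a parametrization of the critical points at level
$k+1$, in polynomial time.
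\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
The rank condition of Lemma~\ref{lem:compute} is generic. Indeed,
$\jac(\mathbf H)$ drops rank on a nowhere dense subset of $V$, hence on a
nowhere dense subset of a generic $V_k$. The conormal vectors to $V_k$ over
this subset form a set of dimension less than $n$, which a generic $a_k$
avoids.

This condition and ${\sf G}_1$--${\sf G}_4$ are expressed by a formula with
$O(1)$ blocks of quantifiers and $n^{O(1)}$ variables. The ideal of the
smooth set $V$ is generated in degree at most $\deg(V)$, and $\mathbf H$ has
degree at most $2^L$. By Lemma~\ref{lem:generic} and ${\sf R}_1$, the bad
flags lie in a real hypersurface of degree $(2^L\deg(V))^{n^{O(1)}}$. By the
Schwartz--Zippel lemma, random integers with $(nL\log(2\deg V))^{O(1)}$ bits
suffice in Step~1.

Step~2 is Lemma~\ref{lem:compute}. For Step~4, the graphs of the functions
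$u_i(\lambda)$, for all $u'$, are the connected components of
\[
\{(u',\lambda,s)\in\Sigma_{k+1}\times[0,1)\times\C\mid Q_k(s,\lambda u')=0\}.
\]
From these components we obtain the events, the orders of arguments and
moduli, and the colliding pair, by deciding formulas with $O(1)$ variables.
By ${\sf R}_2$, this costs $\Delta^{O(1)}$ operations. The rest of Step~4 is
linear algebra on $\Delta^{O(1)}$ integers, whose bit size is
$\Delta^{O(1)}$ by Proposition~\ref{prop:gram} and Lemma~\ref{lem:size}.
Smith normal forms are computed in polynomial time \cite{KB}. Correctness
follows from Proposition~\ref{prop:rec}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proj}(3)]
The dimension of $Z$ is found by testing random linear sections for
emptiness, using ${\sf R}_1$. By \eqref{eq:odd} and \eqref{eq:even}, it then
suffices to compute the homology of $V_Z$ and of $V_{Z\times E}$. We treat
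$V_Z$, the other case being the same.

As above, random integers with $D^{O(n)}$ bits give suitable forms $F_i$ and
a good flag, with any fixed probability less than $1$. We replace Step~2 by
quantifier elimination. In each of the $(n+1)^2$ standard charts, the
critical values at level $k$ are described by \eqref{eq:lagrange} and
$G\neq0$. Replacing $G_{k+1}$ by $G_{k+1}-tG$ describes $\Gamma_k$ over the
regular values of $t$. These formulas have one block of $O(n)$ quantified
real variables, degree $O(D)$, and at most four free variables. By
${\sf R}_1$, we get quantifier-free descriptions with $(phD^n)^{O(1)}$ bit
operations.

Steps 3 to 5 use $\Gamma_k$ and $\Sigma_k$ only as semi-algebraic sets. By
${\sf R}_2$ and Lemmas~\ref{lem:size} and~\ref{lem:bezout}, their bit
complexity is also $(phD^n)^{O(1)}$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Auroux} D.~Auroux. Symplectic maps to projective spaces and
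symplectic invariants. \emph{Turkish J. Math.}, 25, 2001.

\bibitem{BGHLMS} B.~Bank, M.~Giusti, J.~Heintz, G.~Lecerf, G.~Matera, and
P.~Solern\'o. Degeneracy loci and polynomial equation solving. \emph{Found.
Comput. Math.}, 15, 2015.

\bibitem{BGHM} B.~Bank, M.~Giusti, J.~Heintz, and G.~M. Mbakop. Polar
varieties and efficient real elimination. \emph{Math. Z.}, 238, 2001.

\bibitem{Basu} S.~Basu. Computing the first few Betti numbers of
semi-algebraic sets in single exponential time. \emph{J. Symbolic Comput.},
41, 2006.

\bibitem{BPR} S.~Basu, R.~Pollack, and M.-F. Roy. \emph{Algorithms in Real
Algebraic Geometry}. Springer, second edition, 2006.

\bibitem{BR} S.~Basu and M.-F. Roy. Bounding the radii of balls meeting
every connected component of semi-algebraic sets. \emph{J. Symbolic
Comput.}, 45, 2010.

\bibitem{BP} A.~F. Beardon and Ch.~Pommerenke. The Poincar\'e metric of
plane domains. \emph{J. London Math. Soc.}, 18, 1978.

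\bibitem{BCL} P.~B\"urgisser, F.~Cucker, and P.~Lairez. Computing the
homology of basic semialgebraic sets in weak exponential time. \emph{J.
ACM}, 66, 2019.

\bibitem{Deligne} P.~Deligne. Un th\'eor\`eme de finitude pour la
monodromie. In \emph{Discrete Groups in Geometry and Analysis}, Progr.
Math.~67. Birkh\"auser, 1987.

\bibitem{ET} P.~Engel and S.~Tayou. On the non-abelian Hodge locus I.
Preprint, 2023.

\bibitem{GLS} M.~Giusti, G.~Lecerf, and B.~Salvy. A Gr\"obner free
alternative for polynomial system solving. \emph{J. Complexity}, 17, 2001.

\bibitem{Hamm} H.~A. Hamm. Zum Homotopietyp Steinscher R\"aume. \emph{J.
Reine Angew. Math.}, 338, 1983.

\bibitem{JZ} J.~Jost and K.~Zuo. Harmonic maps of infinite energy and
rigidity results for representations of fundamental groups of
quasiprojective varieties. \emph{J. Differential Geom.}, 47, 1997.

\bibitem{Jou} J.-P. Jouanolou. Une suite exacte de Mayer--Vietoris en
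$K$-th\'eorie alg\'ebrique. In \emph{Algebraic $K$-theory I}, Lecture Notes
in Math.~341. Springer, 1973.

\bibitem{KB} R.~Kannan and A.~Bachem. Polynomial algorithms for computing
the Smith and Hermite normal forms of an integer matrix. \emph{SIAM J.
Comput.}, 8, 1979.

\bibitem{KV} H.~J. Kweon and M.~Venkatesh. Bornes de torsion et un
th\'eor\`eme effectif du pgcd. arXiv:2511.00431, 2025.

\bibitem{LPV} P.~Lairez, E.~Pichon-Pharabod, and P.~Vanhove. Effective
homology and periods of complex projective hypersurfaces. \emph{Math.
Comp.}, 93, 2024.

\bibitem{Lamotke} K.~Lamotke. The topology of complex projective varieties
after S.~Lefschetz. \emph{Topology}, 20, 1981.

\bibitem{Mochizuki} T.~Mochizuki. Asymptotic behaviour of tame harmonic
bundles and an application to pure twistor $D$-modules. \emph{Mem. Amer.
Math. Soc.}, 185, 2007.

\bibitem{NR} J.~Nie and K.~Ranestad. Algebraic degree of polynomial
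optimization. \emph{SIAM J. Optim.}, 20, 2009.

\bibitem{SaSc03} M.~Safey El~Din and \'E.~Schost. Polar varieties and
computation of one point in each connected component of a smooth real
algebraic set. In \emph{Proc. ISSAC}, 2003.

\bibitem{SS16} M.~Safey El~Din and P.-J. Spaenlehauer. Critical point
computations on smooth varieties: degree and complexity bounds. In
\emph{Proc. ISSAC}, 2016.

\bibitem{Saito} M.~Saito. Mixed Hodge modules. \emph{Publ. Res. Inst. Math.
Sci.}, 26, 1990.

\bibitem{Sch} P.~Scheiblechner. Castelnuovo--Mumford regularity and
computing the de Rham cohomology of smooth projective varieties.
\emph{Found. Comput. Math.}, 12, 2012.

\bibitem{Seidel} P.~Seidel. \emph{Fukaya Categories and Picard--Lefschetz
Theory}. European Mathematical Society, 2008.

\bibitem{Simpson90} C.~T. Simpson. Harmonic bundles on noncompact curves.
\emph{J. Amer. Math. Soc.}, 3, 1990.

\bibitem{Simpson92} C.~T. Simpson. Higgs bundles and local systems.
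\emph{Publ. Math. IH\'ES}, 75, 1992.

\bibitem{Tibar} M.~Tib\u ar. \emph{Polynomials and Vanishing Cycles}.
Cambridge University Press, 2007.

\end{thebibliography}
\end{document}
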